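\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Sharp Overlap Threshold for Re-weighted PCA in Matrix-variate Factor Models with Missing Observations and Bounded-eigenvalue Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study principal component analysis (PCA) of the re-weighted covariance matrix of $T$ incomplete $a\times b$ matrices. Every two rows are observed together in at least a fraction $q$ of the $bT$ columns. The noise columns have covariance matrices with bounded eigenvalues, which may differ between columns and need not have summable entries. We show that re-weighting amplifies such noise, with a sharp threshold at $q=1/4$. As $a\to\infty$, the worst-case amplification $K_a(q)$ tends to $1/(2\sqrt q-1)$ for $q>1/4$, is asymptotic to $\log a/\log\log a$ at $q=1/4$, and grows polynomially for $q<1/4$, with an exponent tending to $1/2$ as $q\to0$. For pervasive factors, under moment and balance conditions, the squared loading error is $\Op\{K_a(q)^2/a^2+1/(bT)\}$. One-factor examples exhibit all three regimes. In this noise class, therefore, the exponent of the known $1/a$ term cannot be improved uniformly in $q$. One weighted least squares step gives $1/a^2+1/(bT)$ for every $q>0$, which is minimax optimal for one-factor models with $b\le a$.
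\end{abstract}

\section{Introduction}\label{sec:1}
Matrix-valued panels, such as economic indicators recorded for many countries, usually have gaps. A standard response is to estimate each covariance from the occasions on which both variables are present, and then to apply PCA. Zhang et al.\ (2025) develop this method for matrix-variate factor models, pooling over periods and columns. They assume that any two of the $a$ rows are observed together in a fraction at least $q>0$ of the $bT$ columns, and they bound the squared error of the row loadings by $\Op\{1/a+1/(bT)\}$. The value of $q$ does not affect this rate. With complete data, the term $1/a$ is known to improve to $1/a^2$.

This paper asks how much of that improvement survives when observations are missing. The answer depends on what is meant by weakly correlated noise. Zhang et al.\ (2025, Section 2.1) motivate their model by bounded eigenvalues of the row and column noise covariances, as in the approximate factor model of Chamberlain and Rothschild (1983). Their formal Assumption 5(3) is stronger, since it requires a common summable bound on the covariances. With complete data both conditions give $1/a^2$. With missing data the summability condition still gives $1/a^2$, by a short argument in Section \ref{sec:3}. Under bounded eigenvalues, however, there is a phase transition at $q=1/4$.

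The cause is the division by the overlap counts. If all noise columns have the same covariance matrix, re-weighting recovers it without bias. If they do not, different entries of the re-weighted matrix are averaged over different columns. The resulting matrix can have diverging eigenvalues that PCA confuses with factors, and this does not go away as $T\to\infty$.

Matrix-variate factor models with complete data were studied by Wang et al.\ (2019) and Chen and Fan (2023). The sharper rate with $1/a^2$ appears in Yu et al.\ (2022) and, for vector panels, in Bai and Ng (2023, Proposition 1). For general missing patterns, the theory of re-weighted PCA is due to Xiong and Pelger (2023). Cen and Lam (2025) extend it to tensor time series with approximately sparse noise dependence. The loading bounds of both papers contain the term $1/a$. Lounici (2014) and Zhu et al.\ (2022) analyse inverse probability weighting for identically distributed vectors, where the bias studied here is absent.

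The underlying matrix problem has two further relatives. Blekherman et al.\ (2022) ask how far a matrix can be from positive semidefinite when many of its principal submatrices are positive semidefinite, and they measure the distance in Frobenius norm. Nikolski (1999) shows that, in convolution algebras, the norm of $1/f$ is controlled by $\inf|f|/\|f\|$ only when this ratio is large enough. That phenomenon suggested looking for a threshold here. We are not aware of an earlier determination of the threshold, or of the behaviour around it, for overlap matrices.

The paper has three contributions. First, we find the worst-case amplification of bounded-eigenvalue noise, with exact asymptotic constants for $q\ge1/4$. For $q<1/4$ we give upper and lower exponents whose ratio tends to one at both ends of the interval $(0,1/4)$. Second, we construct one-factor models in which the amplification passes into the loading error, for every non-random weighting of the pairwise products that sums to one and has variance of the usual order. Below the threshold, the estimator of Zhang et al.\ (2025) loses a power of $a$ even with matrix normal noise. For $q\le1/4$ these examples violate the summability condition, so they do not contradict the theorems of that paper. Third, for pervasive factors under moment and balance conditions, we give a correction without tuning parameters that attains $1/a^2+1/(bT)$ for every $q>0$. We prove a matching lower bound for one-factor models with $b\le a$.

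\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. Entrywise multiplication and division are $\odot$ and $\oslash$. The vector of $a$ ones is $\mb 1_a$, the $i$th row of $\mb R$ is the column vector $\mb R_i$, and $[n]=\{1,\dots,n\}$. The index $s=(t,m)$ denotes column $m$ in period $t$, and $\ave_s=(bT)^{-1}\sum_s$. Logarithms are natural.

Section \ref{sec:2} describes the model and the estimators. Section \ref{sec:3} states the assumptions and theorems. Section \ref{sec:4} applies them to inference and to weak factors, and Section \ref{sec:5} concludes. The theorems are proved in Appendix \ref{sec:A}.

\section{Model and Estimation}\label{sec:2}
\subsection{Model}
The data follow
\begin{equation}\label{eq:model}
\mb Y_t=\mb R\mb F_t\mb C^\top+\mb E_t\in\mathbb R^{a\times b},\qquad t\in[T],
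\end{equation}
with non-random loadings $\mb R\in\mathbb R^{a\times k}$ and $\mb C\in\mathbb R^{b\times r}$. Column $s=(t,m)$ is
\[
\mb y_s=\mb R\mb g_s+\mb e_s,\qquad \mb g_s=\mb F_t\mb C_m,\qquad \mb\Sigma_s=\E(\mb e_s\mb e_s^\top).
\]
We treat the row loadings. Transposing the data and the assumptions gives the results for $\mb C$.

\subsection{Missing Observations}
The missing pattern is non-random. Let $W_{t,im}\in\{0,1\}$ equal one when $Y_{t,im}$ is observed, and let $\mb D_s=\diag(W_{t,1m},\dots,W_{t,am})$. Define
\[
Q_{R,ij}=\{(t,m):W_{t,im}W_{t,jm}=1\},\qquad Q_{C,ml}=\{(t,i):W_{t,im}W_{t,il}=1\}.
\]
The overlap matrix $\mb Q$ has entries $q_{ij}=|Q_{R,ij}|/(bT)$. For every $a\times a$ matrix $\mb X$,
\begin{equation}\label{eq:schur}
\mb Q\odot\mb X=\ave_s\mb D_s\mb X\mb D_s .
\end{equation}

\subsection{Model Identification}
The matrix $\mb R$ is determined only up to an invertible transformation, so the target is its column space. The loss is
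\[
\D(\widehat{\mb R},\mb R)=\|\mb P_{\widehat{\mb R}}-\mb P_{\mb R}\|,
\]
where $\mb P_{\mb A}$ is the orthogonal projection onto the column space of $\mb A$. If $\widehat{\mb R}^\top\widehat{\mb R}=a\mb I$, then $\D^2=\min_{\mb H}a^{-1}\|\widehat{\mb R}-\mb R\mb H\|^2$. Our lower bounds therefore hold for every choice of rotation $\mb H$.

\subsection{Estimation}
The estimator $\widehat{\mb R}$ of Zhang et al.\ (2025) consists of the $k$ leading eigenvectors, scaled by $\sqrt a$, of
\[
\widehat{\mb M}_R=a^{-1}\big(\ave_s\mb D_s\mb y_s\mb y_s^\top\mb D_s\big)\oslash\mb Q .
\]
More generally, a \emph{pairwise-weighted estimator} applies PCA to the matrix with entries
\begin{equation}\label{eq:weights}
\frac1a\sum_{s\in Q_{R,ij}}\omega_{s,ij}\,y_{s,i}y_{s,j},
\qquad\text{where}\quad \sum_{s\in Q_{R,ij}}\omega_{s,ij}=1,\quad
\max_{i,j}\sum_{s\in Q_{R,ij}}\omega_{s,ij}^2=O\Big(\frac1{bT}\Big),
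\end{equation}
and the weights are non-random and symmetric in $i,j$. Equal weights give $\widehat{\mb M}_R$.

The mean contribution of the noise to $a\widehat{\mb M}_R$ is $\mb\Gamma(\{\mb\Sigma_s\})$, where
\[
\mb\Gamma(\{\mb B_s\})=\big(\ave_s\mb D_s\mb B_s\mb D_s\big)\oslash\mb Q .
\]
We define the \emph{amplification constant}
\[
K_a(q)=\sup\|\mb\Gamma(\{\mb B_s\})\|.
\]
The supremum is over all $b$ and $T$, all patterns with $a$ rows and $\min_{i,j}q_{ij}\ge q$, and all symmetric $\mb B_s$ with $\|\mb B_s\|\le1$. Since $\|\mb\Gamma\|_F\le q^{-1}\|\mb Q\odot\mb\Gamma\|_F$ and $\|\mb Q\odot\mb\Gamma\|\le1$,
\begin{equation}\label{eq:trivial}
K_a(q)\le\sqrt a/q .
\end{equation}
This crude bound corresponds to the term $1/a$ in the known rate.

Finally, the \emph{corrected estimator} $\widetilde{\mb R}$ consists of the $k$ leading eigenvectors, scaled by $\sqrt a$, of
\begin{equation}\label{eq:wls}
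\widetilde{\mb L}=\arg\min_{\mb A\in\mathcal T}\sum_{i,j}q_{ij}(\widehat M_{R,ij}-A_{ij})^2,
\qquad \mathcal T=\{\widehat{\mb R}\mb B^\top+\mb B\widehat{\mb R}^\top:\mb B\in\mathbb R^{a\times k}\}.
\end{equation}
This is a linear least squares problem with at most $ak$ unknowns. It is one Gauss--Newton step, of the kind studied by Luo et al.\ (2024), for weighted low-rank approximation (Srebro and Jaakkola, 2003).

\section{Theoretical results}\label{sec:3}
Throughout, $k$, $r$, $q\in(0,1)$ and $M<\infty$ are fixed, while $a\to\infty$ and $bT\to\infty$.

\begin{assumption}\label{As:1}
\textbf{Overlap:} $|Q_{R,ij}|\ge qbT$ for all $i,j$, and $|Q_{C,ml}|\ge qaT$ for all $m,l$.
\end{assumption}

\begin{assumption}\label{As:2}
\textbf{Loadings and factors:} Let $\widehat{\mb S}=\ave_s\mb g_s\mb g_s^\top$, and let $\widehat{\mb S}_{ij}$ be the average of $\mb g_s\mb g_s^\top$ over $Q_{R,ij}$.\\
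(1) $\max_i\|\mb R_i\|\le M$, $a^{-1}\mb R^\top\mb R\succeq M^{-1}\mb I$, and $\|\widehat{\mb S}\|+\|\widehat{\mb S}^{-1}\|=\Op(1)$.\\
(2) $\E\|\widehat{\mb S}_{ij}-\widehat{\mb S}\|^2\le M/(bT)$ for all $i,j$.
\end{assumption}

\begin{assumption}\label{As:3}
\textbf{Error:}\\
(1) $\E\mb e_s=\mb 0$ and $\|\mb\Sigma_s\|\le M$ for all $s$.\\
(2) For all $i,j$,
\[
\E\Big|\sum_{s\in Q_{R,ij}}(e_{s,i}e_{s,j}-\Sigma_{s,ij})\Big|^2\le MbT,\qquad
\E\Big\|\sum_{s\in Q_{R,ij}}\mb g_se_{s,j}\Big\|^2\le MbT .
\]
\end{assumption}

These are weakened forms, for non-random loadings, of Assumptions 2--6 of Zhang et al.\ (2025). The important change is Assumption \ref{As:3}(1), which replaces their summability condition. The balance condition in Assumption \ref{As:2}(2) follows from their Assumption 3. It is a real restriction, and it can fail when rows are missing for whole periods. If its right side is replaced by $\nu^2$, our upper bounds hold with $\nu^2$ added, by the same proofs.

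For $q<1/4$ we define two exponents:
\begin{align*}
\theta_+(q)&=\inf\{\theta\in(0,\tfrac12]:\gamma(\theta)<4q\},
&\gamma(\theta)&=\sup_{x\ge0}\frac{\cosh\{(1-2\theta)x\}-1}{\cosh x},\\
\theta_-(q)&=\sup_{\sqrt q<p<1/2}\frac{\log\{(1-p)/p\}}{\log A_p+3\log\log A_p},
&A_p&=\frac{72p^2}{(p^2-q)^2}.
\end{align*}

\begin{theorem}\label{Th1}
As $a\to\infty$, the amplification constant behaves as follows.\\
(1) If $q>1/4$, then $K_a(q)\le1/(2\sqrt q-1)$ for every $a$, and $K_a(q)\to1/(2\sqrt q-1)$.\\
(2) If $q=1/4$, then $K_a(q)=\{1+o(1)\}\log a/\log\log a$.\\
(3) If $q<1/4$, then
\[
a^{\theta_-(q)-o(1)}\le K_a(q)\le a^{\theta_+(q)+o(1)},\qquad
0<\theta_-(q)\le\theta_+(q)\le\tfrac12-\sqrt q .
\]
Both exponents tend to $1/2$ as $q\downarrow0$. Both equal $\{2+o(1)\}\epsilon/\log(1/\epsilon)$ as $\epsilon=1/4-q\downarrow0$.
\end{theorem}

\begin{theorem}\label{Th2}
Under Assumptions \ref{As:1}--\ref{As:3},
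\[
\D^2(\widehat{\mb R},\mb R)=\Op\Big(\frac{K_a(q)^2}{a^2}+\frac1{bT}\Big).
\]
\end{theorem}

Thus, for each fixed $q$, the term $1/a$ improves by a power of $a$. The proof uses $K_a(q)$ only to bound $\|\mb\Gamma(\{\mb\Sigma_s\})\|$. Suppose that $|\Sigma_{s,ij}|\le\tau_{ij}$ for all $s$, with $\max_j\sum_i\tau_{ij}\le M$, as Zhang et al.\ (2025) assume. Then $|\Gamma_{ij}|\le\tau_{ij}$, so $\|\mb\Gamma\|\le M$ and the rate is $1/a^2+1/(bT)$ for every $q$. The next theorem shows that this conclusion fails under bounded eigenvalues. Put
\begin{equation}\label{eq:kappa}
\kappa_a=\begin{cases}
1/(2\sqrt q-1),&q>1/4,\\
\log a/\log\log a,&q=1/4,\\
a^\theta,\ \text{for any fixed }\theta\in(0,\theta_-(q)),&q<1/4.
\end{cases}
\end{equation}

\begin{theorem}\label{Th3}
Let $k=r=1$, $\mb R=\mb 1_a$ and $\mb C=\mb 1_b$, and let the $F_t$ be independent random signs. In each case below there are a time-invariant pattern and Gaussian noise, i.i.d.\ over time and independent of the factors, such that Assumptions \ref{As:1}--\ref{As:3} hold with an absolute constant $M$ and
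\begin{equation}\label{eq:lower}
\D(\widehat{\mb R},\mb R)\ge\{1-o_p(1)\}\frac{\kappa_a}{a}
\qquad\text{whenever}\quad \frac{bT\kappa_a^2}{a^2}\to\infty .
\end{equation}
(1) Any $q\in(0,1)$ and any $b\ge(\log a)^5$. The noise columns are independent, with covariance eigenvalues in $[1,3]$. In this model \eqref{eq:lower} holds for every pairwise-weighted estimator.\\
(2) Any $q<1/4$ and a suitable sequence $b\to\infty$ with $b=o(a)$. The noise is $\mb E_t\sim\mathcal{MN}_{a\times b}(\mb 0,\mb U_E,\mb V_E)$, where $\mb U_E$ has eigenvalues in $[1,3]$ and $\mb V_E$ is diagonal with diagonal entries in $\{1,2\}$.
\end{theorem}

Since $\theta_-(q)\to1/2$, there is no $\delta>0$ for which $\D^2(\widehat{\mb R},\mb R)=\Op\{a^{-1-\delta}+(bT)^{-1}\}$ holds under Assumptions \ref{As:1}--\ref{As:3} for all $q>0$. This loss comes from the method, and it can be removed.

\begin{theorem}\label{Th4}
(1) Under Assumptions \ref{As:1}--\ref{As:3}, for every $q>0$,
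\[
\D^2(\widetilde{\mb R},\mb R)=\Op\Big(\frac1{a^2}+\frac1{bT}\Big).
\]
(2) Let $b\le a$, and fix a time-invariant pattern satisfying Assumption \ref{As:1}; complete data are allowed. Consider the models with $k=r=1$, $\mb C=\mb 1_b$ and i.i.d.\ $N(0,1)$ factors that satisfy Assumptions \ref{As:2} and \ref{As:3}. There is an absolute $c>0$ such that, for $a$ and $M$ above absolute constants, every estimator $\check{\mb R}$ satisfies
\[
P\Big\{\D^2(\check{\mb R},\mb R)\ge c\Big(\frac1{a^2}+\frac1{bT}\Big)\Big\}\ge\frac12
\]
in at least one of these models.
\end{theorem}

\section{Application: Inference and Weak Factors}\label{sec:4}
The normal approximation of Zhang et al.\ (2025, Theorem 3) is at the scale $(bT)^{-1/2}$ and assumes $\sqrt{bT}/a\to0$. With bounded-eigenvalue noise, even the scale depends on the overlap.

\begin{corollary}
The condition $\sqrt{bT}/a\to0$ implies $\D(\widehat{\mb R},\mb R)=\Op\{(bT)^{-1/2}\}$ for all models satisfying Assumptions \ref{As:1}--\ref{As:3} (with any fixed $M$) if and only if $q>1/4$.
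\end{corollary}
\begin{proof}
For $q>1/4$, use Theorems \ref{Th1} and \ref{Th2}. For $q\le1/4$ we have $\kappa_a\to\infty$. Take $bT\asymp a^2/\kappa_a$ in Theorem \ref{Th3}(1). Then $\sqrt{bT}/a\to0$, while $\sqrt{bT}\,\D\to\infty$ in probability.
\end{proof}

With complete data, a diverging factor eigenvalue and bounded noise eigenvalues suffice for population PCA to recover the loading direction. For one factor with $\E g_s^2=1$ that is uncorrelated with the noise, the population version of $a\widehat{\mb M}_R$ is $\mb R\mb R^\top+\mb\Gamma(\{\mb\Sigma_s\})$. Let $\overline{\mb R}$ be its leading eigenvector. Pervasiveness is not assumed in the next statement.

\begin{corollary}
Let Assumptions \ref{As:1} and \ref{As:3}(1) hold. If $q>1/4$, then $\D(\overline{\mb R},\mb R)\to0$ whenever $\|\mb R\|\to\infty$. If $q\le1/4$, there are models with $M=3$ and $\|\mb R\|^2\ge\kappa_a\to\infty$ for which $\liminf_a\D(\overline{\mb R},\mb R)\ge1/16$.
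\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{Th1}(1) and Lemma \ref{Le:pert}(1). For the second, take the pattern and $\mb X,\mb u,\mb v$ from Lemma \ref{Le:ex}. Put $\mb\Sigma_s=2\mb I+\mb D_s\mb X\mb D_s$ and $\mb R=(8\|\mb X\|)^{1/2}\mb u$. Then $\mb\Gamma=2\mb I+\mb X$, so $\overline{\mb R}$ is the leading eigenvector of $\mb u\mb u^\top+\mb X/(8\|\mb X\|)$. Lemma \ref{Le:pert}(2) gives $\D\ge\{1-o(1)\}/16$.
\end{proof}

The two simulation designs of Zhang et al.\ (2025) have row overlaps of about $9/16$ and $3/4$. At these values Theorem \ref{Th1} bounds the amplification by $2$ and $1.37$, so neither design can display the transition.

\section{Conclusion}\label{sec:5}
Pairwise re-weighting keeps the eigenvalues of heterogeneous noise bounded, for all patterns with overlap at least $q$, exactly when $q>1/4$. For small $q$, the term $1/a$ in the known loading rate is nearly attained under bounded eigenvalues, and one weighted least squares step reduces it to $1/a^2$. We have not determined the exact exponent of $K_a(q)$ at a fixed $q<1/4$. We also make no optimality claim for the corrected estimator when $b$ is much larger than $a$.

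\appendix
\section{Proofs of the Theorems}\label{sec:A}

\subsection{Proof of Theorem \ref{Th1}}
Fix a pattern with $\min q_{ij}\ge q$ and symmetric matrices $\mb B_s$ with $\|\mb B_s\|\le1$. Write $\mb\Gamma=\mb\Gamma(\{\mb B_s\})=\sum_i\lambda_i\mb u_i\mb u_i^\top$ in an orthonormal eigenbasis. Define
\[
G_{ij}=\ave_s(\mb u_i^\top\mb D_s\mb u_j)^2,\qquad \tau_i=\sqrt{G_{ii}},\qquad x_i=|\lambda_i| .
\]
The matrix $\mb G$ is symmetric with non-negative entries. All three upper bounds follow from its properties.

\begin{lemma}\label{Le:G}
We have $\mb G\succeq q\mb I$ and, for every $i$,
\[
\sqrt q\le\tau_i\le1,\qquad \sum_{j\ne i}G_{ij}\le\tau_i(1-\tau_i),\qquad \Big|\sum_jG_{ij}\lambda_j\Big|\le\tau_i .
\]
\end{lemma}
\begin{proof}
For $\mb z\in\mathbb R^a$ let $\mb A=\sum_iz_i\mb u_i\mb u_i^\top$. By \eqref{eq:schur},
\[
\mb z^\top\mb G\mb z=\ave_s\operatorname{tr}(\mb D_s\mb A\mb D_s\mb A)=\langle\mb Q\odot\mb A,\mb A\rangle\ge q\|\mb A\|_F^2=q\|\mb z\|^2 .
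\]
In particular $\tau_i\ge\sqrt q$, and $\tau_i\le1$ is immediate. Each $\mb D_s$ is a projection, so Jensen's inequality gives
\[
\sum_jG_{ij}=\ave_s\|\mb D_s\mb u_i\|^2=\ave_s\mb u_i^\top\mb D_s\mb u_i\le\tau_i .
\]
Subtracting $G_{ii}=\tau_i^2$ proves the second bound. Finally,
\[
\sum_jG_{ij}\lambda_j=\mb u_i^\top(\mb Q\odot\mb\Gamma)\mb u_i=\ave_s(\mb D_s\mb u_i)^\top\mb B_s(\mb D_s\mb u_i),
\]
whose absolute value is at most $\ave_s\|\mb D_s\mb u_i\|^2\le\tau_i$.
\end{proof}

The next lemma compares a bilinear form with a quadratic form, in the manner of the Stroock--Varopoulos inequality (Varopoulos, 1985).

\begin{lemma}\label{Le:master}
For any $\varphi_1,\dots,\varphi_a\ge0$, with $J_{ij}=(\sqrt{\varphi_ix_j}-\sqrt{\varphi_jx_i})^2$,
\[
q\sum_ix_i\varphi_i\le\sum_i\tau_i\varphi_i+\frac12\sum_{i\ne j}G_{ij}J_{ij}.
\]
\end{lemma}
\begin{proof}
Choose signs $\sigma_i$ with $\lambda_i=\sigma_ix_i$, and put $z_i=\sigma_i\sqrt{x_i\varphi_i}$. Expanding $J_{ij}$ and using the symmetry of $\mb G$ gives
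\[
\mb z^\top\mb G\mb z=\sum_i\sigma_i\varphi_i\sum_jG_{ij}\lambda_j-\frac12\sum_{i\ne j}\sigma_i\sigma_jG_{ij}J_{ij}.
\]
Apply Lemma \ref{Le:G} to the left side and to the first term on the right.
\end{proof}

For the lower bounds we construct a matrix of large norm whose observed principal submatrices all have norm at most one. It is a modified low-degree truncation of the disjointness kernel on the $p$-biased cube. That kernel has eigenvalues $\{-p/(1-p)\}^j$ and is used in the study of intersecting families (Friedgut, 2008).

\begin{lemma}\label{Le:ex}
Let $\kappa_a$ be as in \eqref{eq:kappa} and let $\mb u=a^{-1/2}\mb 1_a$. For all large $a$ there are $d=O(\log^3a)$ vectors $\mb w_1,\dots,\mb w_d\in\{0,1\}^a$, a symmetric matrix $\mb X$ and a unit vector $\mb v\perp\mb u$ such that:\\
(1) $d^{-1}\sum_lw_{l,i}w_{l,j}\ge q(1+1/\log a)$ for all $i,j$, and $\mb w_l^\top\mb w_{l'}\ge qa$ for all $l,l'$;\\
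(2) $\|\diag(\mb w_l)\,\mb X\diag(\mb w_l)\|\le1$ for all $l$;\\
(3) $\mb v^\top\mb X\mb u\ge\{1-o(1)\}\max(\kappa_a,\|\mb X\|)$.
\end{lemma}
\begin{proof}
\emph{Step 1: parameters.} We choose $p$ and $\eta$ with $(1-2\eta)p^2=q$, and an integer $n$, as described below. Given these, put
\[
h=\lfloor a/2\rfloor,\quad \rho=\frac{1-p}p,\quad d=\Big\lceil\frac{6\log a}{\eta^2p^2}\Big\rceil,\quad z=(2+\rho^{-1})d,\quad H=\Big(\frac{ez}n\Big)^n .
\]
We claim that the choices give $\eta\ge1/\log a$, $n\le z$ and $d=O(\log^3a)$, together with
\begin{equation}\label{eq:par}
H\le\frac a{\log^4a},\qquad \frac1p\sum_{j=0}^{n-1}\rho^j\ge\{1-o(1)\}\kappa_a .
\end{equation}
The first three properties will be immediate, so we check \eqref{eq:par}.

If $q\ge1/4$, take $\eta=1/\log a$ and $n=\lfloor\log a/(2\log\log a+2\log\log\log a)\rfloor$. Then
\[
\log(ez/n)=2\log\log a+\log\log\log a+O(1).
\]
Hence $\log H\le\log a-n$ for large $a$, which gives the first bound. If $q>1/4$, then $p\to\sqrt q>1/2$ and $p^{-1}\sum_{j<n}\rho^j\to1/(2\sqrt q-1)$. If $q=1/4$, then $\rho=1-O(\eta)$ and $n\eta\to0$, so $p^{-1}\sum_{j<n}\rho^j\sim2n\sim\log a/\log\log a$.

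If $q<1/4$, fix $p\in(\sqrt q,1/2)$ such that $\nu\log\rho>\theta$, where $\nu=1/(L+3\log L)$ and $L=\log A_p>5$. Take $n=\lfloor\nu\log a\rfloor$. Here $\eta p=(p^2-q)/(2p)$, so $z\le3d=\{A_p+o(1)\}\log a$. Therefore
\[
\frac{\log H}{\log a}\le\nu\{L+1+\log(L+3\log L)\}+o(1).
\]
The constant on the right is less than one, because $e(L+3\log L)\le4eL<L^3$. Also $\rho^{n-1}\ge a^\theta$ for large $a$. This proves \eqref{eq:par}.

\emph{Step 2: a random pattern.} Let $\xi_{il}$, $i\in[h]$, $l\in[d]$, be independent Bernoulli$(p)$ variables. Consider the inequalities
\begin{equation}\label{eq:events}
\frac1d\sum_l\xi_{il}\xi_{jl}\ge(1-\eta)p^2,\qquad
\frac1h\sum_i\xi_{il}\xi_{il'}\ge(1-\eta)p^2,\qquad
\sum_l\xi_{il}\le2pd .
\end{equation}
By the scalar Chernoff bounds, each instance fails with probability at most $a^{-3}$, $e^{-\eta^2p^2h/2}$ and $a^{-2}$, respectively. So all instances hold with probability tending to one.

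For $S\subseteq[d]$ define $\boldsymbol\phi_S\in\mathbb R^h$ by
\[
(\boldsymbol\phi_S)_i=h^{-1/2}\prod_{l\in S}\chi_{il},\qquad \chi_{il}=\frac{\xi_{il}-p}{\sqrt{p(1-p)}} .
\]
Let $\mb\Phi$ have columns $\boldsymbol\phi_S$, $|S|\le n$. Its rows $\mb\Phi_i$ are independent, and $\E\mb\Phi_i\mb\Phi_i^\top=h^{-1}\mb I$. If row $i$ satisfies the last inequality in \eqref{eq:events}, then $\sum_l\chi_{il}^2\le2pd\rho+d/\rho\le z$, and so
\[
h\|\mb\Phi_i\|^2\le\sum_{j\le n}z^j/j!\le H .
\]
The number of columns of $\mb\Phi$ is also at most $H$.

We use the following form of the matrix Chernoff bound (Tropp, 2012). If $\mb Z_i$ are independent positive semidefinite $N\times N$ matrices with $\|\mb Z_i\|\le B$ and $\sum_i\E\mb Z_i\preceq\mb I$, then $P(\|\sum_i\mb Z_i\|>1+\delta)\le N\exp\{-\delta^2/(3B)\}$ for $0<\delta\le1$. Apply it to $\mb Z_i=\mb\Phi_i\mb\Phi_i^\top 1\{\sum_l\xi_{il}\le2pd\}$, with $B=H/h$ and $\delta=1/\log a$. By \eqref{eq:par}, the probability bound tends to zero. We can therefore fix a realization that satisfies \eqref{eq:events} and
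\begin{equation}\label{eq:Phi}
\|\mb\Phi\|^2\le1+\delta .
\end{equation}

\emph{Step 3: the matrix.} Put $\beta_j=(-1)^j\sum_{i=0}^{n-1-j}\rho^i$ for $0\le j<n$, and $\beta_n=0$. Then $|\beta_j|\le\beta_0$ and $\beta_j+\rho\beta_{j+1}=(-1)^j$ for $j<n$. Define
\[
\mb X_0=\sum_{|S|<n}\beta_{|S|}\boldsymbol\phi_S\boldsymbol\phi_S^\top,\qquad \mb\Delta_l=\diag(\xi_{1l},\dots,\xi_{hl}).
\]
We have $\chi_{il}=\sqrt\rho$ when $\xi_{il}=1$, and always $\xi_{il}=p+\sqrt{p(1-p)}\,\chi_{il}$. Hence, for $l\notin S$,
\[
\mb\Delta_l\boldsymbol\phi_{S\cup\{l\}}=\sqrt\rho\,\mb\Delta_l\boldsymbol\phi_S,\qquad
\mb\Delta_l\boldsymbol\phi_S=\sqrt p\,\big(\sqrt p\,\boldsymbol\phi_S+\sqrt{1-p}\,\boldsymbol\phi_{S\cup\{l\}}\big).
\]
Pairing $S$ with $S\cup\{l\}$ and using the first identity gives
\[
\mb\Delta_l\mb X_0\mb\Delta_l=\sum_{|S|<n,\ l\notin S}(-1)^{|S|}(\mb\Delta_l\boldsymbol\phi_S)(\mb\Delta_l\boldsymbol\phi_S)^\top .
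\]
By the second identity, the vectors in this sum are the columns of $\sqrt p\,\mb\Phi\mb O$ for a matrix $\mb O$ with orthonormal columns. Thus \eqref{eq:Phi} yields
\begin{equation}\label{eq:block}
\|\mb\Delta_l\mb X_0\mb\Delta_l\|\le p(1+\delta),\qquad \|\mb X_0\|\le(1+\delta)\beta_0 .
\end{equation}
The vector $\boldsymbol\phi_\emptyset=h^{-1/2}\mb 1_h$ has unit length, so \eqref{eq:Phi} also gives $\sum_{0<|S|\le n}(\boldsymbol\phi_S^\top\boldsymbol\phi_\emptyset)^2\le\delta$. Consequently
\begin{equation}\label{eq:top}
\boldsymbol\phi_\emptyset^\top\mb X_0\boldsymbol\phi_\emptyset\ge(1-\delta)\beta_0 .
\end{equation}

\emph{Step 4: doubling.} Set
\[
\mb X=\frac1{p(1+\delta)}\begin{pmatrix}\mb X_0&\mb 0\\ \mb 0&-\mb X_0\end{pmatrix},\qquad
\mb w_l=\begin{pmatrix}\mb\Delta_l\mb 1_h\\ \mb\Delta_l\mb 1_h\end{pmatrix},\qquad
\mb v=\frac1{\sqrt{2h}}\begin{pmatrix}\mb 1_h\\-\mb 1_h\end{pmatrix}.
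\]
If $a$ is odd, append a zero row and column to $\mb X$, a zero to $\mb v$ and a one to each $\mb w_l$. Claim (1) follows from \eqref{eq:events}, since $(1-\eta)p^2\ge q(1+\eta)$. Claim (2) follows from \eqref{eq:block}. By \eqref{eq:block} and \eqref{eq:top}, $\|\mb X\|\le\beta_0/p$ and $\mb v^\top\mb X\mb u\ge\{1-o(1)\}\beta_0/p$. Claim (3) now follows from \eqref{eq:par}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
\emph{Lower bounds.} Take $T=1$, $b=d$, the columns $\mb w_l$ of Lemma \ref{Le:ex}, and $\mb B_s=\mb D_s\mb X\mb D_s$. By \eqref{eq:schur}, $\mb\Gamma(\{\mb B_s\})=\mb X$. So $K_a(q)\ge\{1-o(1)\}\kappa_a$, which proves all three lower bounds.

\emph{Upper bound for $q>1/4$.} Choose $i$ with $x_i=\|\mb\Gamma\|$. Lemma \ref{Le:G} gives
\[
\tau_i\ge\Big|\sum_jG_{ij}\lambda_j\Big|\ge x_i\{\tau_i^2-\tau_i(1-\tau_i)\}=x_i\tau_i(2\tau_i-1).
\]
Hence $\|\mb\Gamma\|\le1/(2\tau_i-1)\le1/(2\sqrt q-1)$.

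\emph{Upper bound for $q=1/4$.} Fix $\delta\in(0,1)$ and put
\[
c=2+\delta,\qquad \beta=\frac{\log\log a}{1+2\delta},\qquad x_*=3e^{(1+\delta)\beta}+4,\qquad \varphi_i=e^{\beta x_i}.
\]
For a pair $i,j$ with $y=|x_i-x_j|$, direct expansion gives
\[
J_{ij}=x_i\varphi_i+x_j\varphi_j-(\varphi_i+\varphi_j)\psi_{ij},\qquad
\psi_{ij}=y\tanh(\beta y/2)+\frac{\sqrt{x_ix_j}}{\cosh(\beta y/2)}\ge0 .
\]
Suppose that $\max(x_i,x_j)\ge x_*$ and that $a$ is large. If $y\ge2+2\delta$, then $\psi_{ij}\ge(2+2\delta)\tanh\beta\ge c$. Otherwise $\min(x_i,x_j)\ge3e^{(1+\delta)\beta}$ and $\cosh(\beta y/2)\le e^{(1+\delta)\beta}$, so $\psi_{ij}\ge3\ge c$. With $c_i=c\,1\{x_i\ge x_*\}$, it follows that, for all pairs,
\[
J_{ij}\le(x_i-c_i)\varphi_i+(x_j-c_j)\varphi_j .
\]
Since $x_i-c_i\ge0$, Lemmas \ref{Le:G} and \ref{Le:master} give
\begin{equation}\label{eq:crit}
\sum_i\varphi_i\Big\{\frac{x_i}4-\tau_i-\tau_i(1-\tau_i)(x_i-c_i)\Big\}\le0 .
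\end{equation}
If $x_i<x_*$, the expression in braces is at least $-1$. If $x_i\ge x_*$, it equals
\[
\frac\delta4-\Big(\tau_i-\frac12\Big)+\Big(\tau_i-\frac12\Big)^2(x_i-c)\ \ge\ \frac\delta4-\frac1{4(x_*-c)}\ \ge\ \frac\delta8
\]
for large $a$. So either $\|\mb\Gamma\|<x_*$, or \eqref{eq:crit} implies $(\delta/8)e^{\beta\|\mb\Gamma\|}\le ae^{\beta x_*}$. In both cases
\[
\|\mb\Gamma\|\le x_*+\frac{\log(8a/\delta)}\beta=\{1+2\delta+o(1)\}\frac{\log a}{\log\log a},
\]
because $x_*=O\{(\log a)^{(1+\delta)/(1+2\delta)}\}$. As $\delta$ is arbitrary, part (2) follows.

\emph{Upper bound for $q<1/4$.} Let $\theta\in(0,1/2]$ satisfy $\gamma(\theta)<4q$, and take $\varphi_i=x_i^{1/\theta-1}$. If $x_ix_j>0$, write $x_i^{1/\theta}=\mu e^y$ and $x_j^{1/\theta}=\mu e^{-y}$. Then
\[
J_{ij}=2\mu\big[\cosh\{(1-2\theta)y\}-1\big]\le\gamma(\theta)\big(x_i^{1/\theta}+x_j^{1/\theta}\big).
\]
If $x_ix_j=0$, then $J_{ij}=0$ and the same bound holds. The off-diagonal row sums of $\mb G$ are at most $1/4$. Lemma \ref{Le:master} and H\"older's inequality therefore give
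\[
\Big\{q-\frac{\gamma(\theta)}4\Big\}\sum_ix_i^{1/\theta}\le\sum_ix_i^{1/\theta-1}\le a^\theta\Big(\sum_ix_i^{1/\theta}\Big)^{1-\theta}.
\]
Thus $K_a(q)\le a^\theta/\{q-\gamma(\theta)/4\}$ for every $a$. This proves the upper bound, and comparison with the lower bound gives $\theta_-\le\theta_+$.

\emph{The exponents.} Clearly $\theta_-(q)>0$. For $0\le c\le1$ we have $\cosh(cx)-1\le c^2(\cosh x-1)$. So $\gamma(\theta)\le(1-2\theta)^2$ and $\theta_+(q)\le1/2-\sqrt q$. As $q\downarrow0$, the choice $p^2=2q$ gives $A_p=144/q$, and hence $\theta_-(q)\to1/2$.

Now let $\epsilon=1/4-q\downarrow0$. The choice $p^2=q+\epsilon/\log(1/\epsilon)$ gives $\log\{(1-p)/p\}\sim4\epsilon$ and $\log A_p\sim2\log(1/\epsilon)$. Hence $\theta_-(q)\ge\{2-o(1)\}\epsilon/\log(1/\epsilon)$. In the other direction, for $\theta<1/2$,
\[
\gamma(\theta)\le\sup_{x\ge0}(e^{-2\theta x}-e^{-x})=(1-2\theta)(2\theta)^{2\theta/(1-2\theta)}\le(2\theta)^{2\theta}.
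\]
For fixed $\delta>0$ and $\theta=(2+\delta)\epsilon/\log(1/\epsilon)$, the right side is $1-\{4+2\delta+o(1)\}\epsilon$, which is less than $4q$ for small $\epsilon$. So $\theta_+(q)\le\{2+o(1)\}\epsilon/\log(1/\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{Th2}}
The first part of the next lemma is the usual Davis--Kahan bound.

\begin{lemma}\label{Le:pert}
Let $\mb L\succeq\mb 0$ have rank $k$ and smallest positive eigenvalue $\ell$. Let $\mb N$ be symmetric, and let $\widehat{\mb U}$ contain $k$ leading orthonormal eigenvectors of $\mb L+\mb N$.\\
(1) $\D(\widehat{\mb U},\mb L)\le2\|\mb N\|/\ell$.\\
(2) If $\mb L=\mb u\mb u^\top$ and $\mb u,\mb v$ are orthonormal, then $\D(\widehat{\mb U},\mb u)\ge(1-4\|\mb N\|)\,|\mb v^\top\mb N\mb u|$.
\end{lemma}
\begin{proof}
For (1) we may assume $\|\mb N\|\le\ell/2$. The diagonal matrix $\widehat{\mb\Lambda}$ of leading eigenvalues then satisfies $\widehat{\mb\Lambda}\succeq(\ell/2)\mb I$. The claim follows from $(\mb I-\mb P_{\mb L})\widehat{\mb U}=(\mb I-\mb P_{\mb L})\mb N\widehat{\mb U}\widehat{\mb\Lambda}^{-1}$.

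For (2), write $\widehat{\mb U}=c\mb u+\mb z$ with $\mb z\perp\mb u$ and $\|\mb z\|=\D$. The eigenvector equation gives $\hat\lambda\,\mb v^\top\mb z=c\,\mb v^\top\mb N\mb u+\mb v^\top\mb N\mb z$. Hence $(1+2\|\mb N\|)\D\ge|c|\,|\mb v^\top\mb N\mb u|$. By (1), $|c|\ge1-\D\ge1-2\|\mb N\|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
Decompose
\begin{equation}\label{eq:dec}
\widehat{\mb M}_R=\mb L+a^{-1}\mb\Gamma+\mb Z,\qquad \mb L=a^{-1}\mb R\widehat{\mb S}\mb R^\top,\qquad \mb\Gamma=\mb\Gamma(\{\mb\Sigma_s\}),
\end{equation}
where
\[
aZ_{ij}=\mb R_i^\top(\widehat{\mb S}_{ij}-\widehat{\mb S})\mb R_j+\frac1{|Q_{R,ij}|}\sum_{s\in Q_{R,ij}}\big(\mb R_i^\top\mb g_se_{s,j}+\mb R_j^\top\mb g_se_{s,i}+e_{s,i}e_{s,j}-\Sigma_{s,ij}\big).
\]
The assumptions give $\E(aZ_{ij})^2=O\{1/(bT)\}$ uniformly in $i,j$. So $\E\|\mb Z\|_F^2=O\{1/(bT)\}$. They also give $\|\mb L\|+\ell^{-1}=\Op(1)$ and $\|\mb\Gamma\|\le MK_a(q)$. Apply Lemma \ref{Le:pert}(1).
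\end{proof}

\subsection{Proof of Theorem \ref{Th3}}
\begin{lemma}\label{Le:gauss}
Let the $\mb E_t$ be centred Gaussian, independent over $t$ and independent of the factors. Suppose that each row and each column of $\mb E_t$ has a covariance matrix of norm at most $6$, and that $\E\|\mb g_s\|^2\le1$. Then Assumption \ref{As:3} holds with $M=72$.
\end{lemma}
\begin{proof}
Fix $t,i,j$, and restrict rows $i$ and $j$ of $\mb E_t$ to the columns in which both are observed. Their covariance matrices $\mb V_{ii},\mb V_{jj}$ and their cross-covariance matrix $\mb V_{ij}$ have norm at most $6$. The variance of their inner product is $\operatorname{tr}(\mb V_{ii}\mb V_{jj})+\operatorname{tr}(\mb V_{ij}^2)\le72b$. Summing over $t$ gives the first moment bound. Conditioning on the factors bounds the second moment in Assumption \ref{As:3}(2) by $6\sum_s\E\|\mb g_s\|^2\le6bT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}]
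Since $g_s^2=1$, Assumption \ref{As:2} holds and $\mb L=\mb u\mb u^\top$. Lemma \ref{Le:gauss} gives Assumption \ref{As:3} in both constructions below.

(1) Assign the vectors $\mb w_l$ of Lemma \ref{Le:ex} to the $b$ columns as evenly as possible, and keep the assignment fixed over time. Each row overlap is at least $q(1+1/\log a)(1-d/b)$, which exceeds $q$ for large $a$. With Lemma \ref{Le:ex}(1), this proves Assumption \ref{As:1}. Take independent noise columns
\[
\mb e_s\sim N(\mb 0,\,2\mb I+\mb D_s\mb X\mb D_s).
\]
Their covariance eigenvalues lie in $[1,3]$ by Lemma \ref{Le:ex}(2).

Given the factors, the products $y_{s,i}y_{s,j}$, $s\in Q_{R,ij}$, are independent and have bounded variance. They all have the same mean, $1+(2\mb I+\mb X)_{ij}$. Every matrix of the form \eqref{eq:weights} therefore equals
\[
\mb u\mb u^\top+\mb N,\qquad \mb N=a^{-1}(2\mb I+\mb X)+\mb Z,\qquad \E\|\mb Z\|_F^2=O\{1/(bT)\}.
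\]
Since $\|\mb X\|\le K_a(q)$, \eqref{eq:trivial} gives $\|\mb N\|=o_p(1)$. Also $\mb v^\top\mb N\mb u=a^{-1}\mb v^\top\mb X\mb u+o_p(\kappa_a/a)$. Lemmas \ref{Le:ex}(3) and \ref{Le:pert}(2) now give \eqref{eq:lower}.

(2) Apply Lemma \ref{Le:ex} with an exponent $\theta'\in(\theta,\theta_-(q))$. Put
\[
\mb Q'=d^{-1}\sum_l\mb w_l\mb w_l^\top,\qquad \mb A=\mb Q'\odot\mb X,\qquad \mb U_E=2\mb I+\mb A .
\]
By \eqref{eq:schur} and Lemma \ref{Le:ex}(2), $\|\mb A\|\le1$. Consider
\[
f(z)=\sum_{i,j}\frac{v_iA_{ij}u_j}{q'_{ij}+z},\qquad\text{so that}\quad f(0)=\mb v^\top\mb X\mb u\ge a^{\theta'}/2
\]
for large $a$. We have $\sum_{i,j}|v_iA_{ij}u_j|\le\|\mb A\|_F\le\sqrt a$. Hence $f$ is analytic and bounded by $2\sqrt a/q$ on the disc $|z|\le q/2$, and $|f'(z)|\le\sqrt a/q^2$ for real $z\ge0$.

For $\zeta\in(0,1)$, let $z_*$ maximize $|f|$ on the segment $[\zeta q/2,q/2]$. The two-constants theorem (Ransford, 1995, Section 4.3), applied to the disc with this segment removed, states that
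\[
|f(0)|\le|f(z_*)|^\alpha\,(2\sqrt a/q)^{1-\alpha},\qquad \alpha=\frac2\pi\arcsin\frac{1-\zeta}{1+\zeta}.
\]
Here $\alpha$ is the harmonic measure of the segment seen from the origin, and $\alpha\to1$ as $\zeta\to0$. Fix $\zeta$ so small that $\{\theta'-(1-\alpha)/2\}/\alpha>\theta$. Then $|f(z_*)|/a^\theta\to\infty$.

Take $b_1=d\lceil\sqrt a\rceil$ columns that use each $\mb w_l$ equally often, and $b_0=\lceil z_*b_1\rceil$ fully observed columns. Then $b=b_0+b_1=o(a)$ and Assumption \ref{As:1} holds. With $z=b_0/b_1$ we have $0\le z-z_*\le a^{-1/2}$, so $f(z)=f(z_*)+O(1)$. Let the diagonal of $\mb V_E$ equal $2$ on the fully observed columns and $1$ on the others. Then
\[
\Gamma_{ij}=(\mb U_E)_{ij}\,\frac{q'_{ij}+2z}{q'_{ij}+z}=(\mb U_E)_{ij}+\frac{z\,(2\mb I+\mb A)_{ij}}{q'_{ij}+z}.
\]
It follows that $|\mb v^\top\mb\Gamma\mb u-zf(z)|\le5$. Since $z\ge\zeta q/2$, we get $|\mb v^\top\mb\Gamma\mb u|\ge a^\theta$ for large $a$. Finally, $\|\mb\Gamma\|=O(\sqrt a)$ by \eqref{eq:trivial}. So \eqref{eq:dec} and Lemma \ref{Le:pert}(2) give \eqref{eq:lower}.
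\end{proof}

\subsection{Proof of Theorem \ref{Th4}}
\begin{proof}
(1) Let $\mb P_\perp=\mb I-\mb P_{\widehat{\mb R}}$. The space $\mathcal T$ consists of the symmetric matrices $\mb A$ with $\mb P_\perp\mb A\mb P_\perp=\mb 0$, and its elements have rank at most $2k$. Put $\mb L_\perp=\mb P_\perp\mb L\mb P_\perp$, with $\mb L$ as in \eqref{eq:dec}. Then $\mb L-\mb L_\perp\in\mathcal T$. Theorem \ref{Th2} and \eqref{eq:trivial} give
\[
\|\mb L_\perp\|_F\le\sqrt k\,\|\mb L\|\,\D^2(\widehat{\mb R},\mb R)=\Op\{a^{-1}+(bT)^{-1}\}.
\]
Let $\mb\Delta=\widetilde{\mb L}-(\mb L-\mb L_\perp)\in\mathcal T$. The normal equations of \eqref{eq:wls} give $\langle\mb Q\odot(\widehat{\mb M}_R-\widetilde{\mb L}),\mb\Delta\rangle=0$. Therefore
\begin{align*}
q\|\mb\Delta\|_F^2\le\langle\mb Q\odot\mb\Delta,\mb\Delta\rangle
&=\langle\mb Q\odot(a^{-1}\mb\Gamma+\mb Z+\mb L_\perp),\mb\Delta\rangle\\
&\le\big(\sqrt{2k}\,a^{-1}\|\mb Q\odot\mb\Gamma\|+\|\mb Z\|_F+\|\mb L_\perp\|_F\big)\|\mb\Delta\|_F .
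\end{align*}
Now $\mb Q\odot\mb\Gamma=\ave_s\mb D_s\mb\Sigma_s\mb D_s$ has norm at most $M$, whatever the value of $q$. Hence $\|\widetilde{\mb L}-\mb L\|_F=\Op\{a^{-1}+(bT)^{-1/2}\}$, and Lemma \ref{Le:pert}(1) proves the claim.

(2) It suffices to prove the bound for each of the two terms separately. We may also reveal the missing entries. For $\boldsymbol\sigma\in\{\pm1\}^h$, $h=\lfloor a/2\rfloor$, let $\mb z_\sigma=(\boldsymbol\sigma^\top,-\boldsymbol\sigma^\top)^\top$, with a zero appended if $a$ is odd. Put $\mb R_\sigma=\mb 1_a+\delta\mb z_\sigma$ with $0<\delta\le1$. These vectors have a common length at most $\sqrt{2a}$ and non-negative inner products. Consequently
\begin{equation}\label{eq:sep}
\D(\mb R_\sigma,\mb R_{\sigma'})\ge\|\mb R_\sigma-\mb R_{\sigma'}\|/(2\sqrt a).
\end{equation}
They satisfy Assumption \ref{As:2}(1). Assumption \ref{As:2}(2) holds because $\widehat{\mb S}_{ij}=\widehat{\mb S}$ for a time-invariant pattern with $\mb C=\mb 1_b$. Below, the $\mb\Xi_t$ have independent $N(0,1)$ entries and the $\xi_t$ are $N(0,1)$, all mutually independent and independent of the factors.

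For the term $a^{-2}$, fix one vector $\mb z=\mb z_\sigma$ and let $\delta=1/a$. Consider the two models
\[
\mb R_\pm=\mb 1_a\pm\delta\mb z,\qquad \mb E_t^\pm=\mb\Xi_t+\sqrt\delta\,\xi_t(\mb 1_a\mp\mb z)\mb 1_b^\top .
\]
The column covariances have norm at most $3$. Since $b\le a$, the row covariances have norm at most $5$. So Lemma \ref{Le:gauss} applies. The matrix
\[
\mb R_\pm\mb R_\pm^\top+\delta(\mb 1_a\mp\mb z)(\mb 1_a\mp\mb z)^\top=(1+\delta)\big(\mb 1_a\mb 1_a^\top+\delta\mb z\mb z^\top\big)
\]
does not depend on the sign, so the data have the same law in both models. By \eqref{eq:sep}, $\D(\mb R_+,\mb R_-)\ge1/(2a)$. Every estimator thus has error at least $1/(4a)$ with probability at least $1/2$ in one of them.

For the term $(bT)^{-1}$, take $\mb E_t=\mb\Xi_t$ and $\delta=c_0(bT)^{-1/2}$. The Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{h/8}$ sign vectors at mutual Hamming distance at least $h/8$. For any two of them,
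\[
\delta^2h\le\|\mb R_\sigma-\mb R_{\sigma'}\|^2\le8\delta^2h .
\]
By \eqref{eq:sep}, their distance in $\D$ is at least $\delta/4$. Even with the factors revealed, the Kullback--Leibler divergence between the two models is $bT\|\mb R_\sigma-\mb R_{\sigma'}\|^2/2\le4c_0^2h$. By Fano's inequality, every estimator has error at least $\delta/8$, in one of these models, with probability at least
\[
1-\frac{4c_0^2h+\log2}{(h/8)\log2}.
\]
This is at least $1/2$ for a small absolute $c_0$ and large $a$.
\end{proof}

\end{document}
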